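\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Square-Root Acceleration of a Stochastic Gradient Bouncy Particle Sampler for Log-Concave Posteriors with Stable Curvature}
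\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samplers based on piecewise deterministic Markov processes (PDMPs) carry momentum, but it has been unclear whether momentum helps when gradients are estimated from one observation at a time. We show that it can give a square-root speed-up. We consider posteriors on $\RR^d$ whose negative log-likelihood is a sum of $N$ convex factors, with Hessians that have bounded rank and vary by a bounded ratio over the bulk of the posterior. This covers linear regression, and also logistic and Poisson regression when the linear predictors have small posterior variance. Let $\kappa$ be the sum of the curvatures of the factors divided by the spectral gap of the posterior. Given a warm start, well-centred control variates and suitable sampling weights, a variant of the stochastic gradient Bouncy Particle Sampler needs $\tO(\sqrt{d\kappa})$ single-observation gradients per effective sample. The dependence on $N$ and on the permitted bias is polylogarithmic. For linear regression we prove two lower bounds. First, unless one direction carries most of the curvature, stochastic gradient Langevin dynamics and its version with scalar momentum need order $\kappa$ gradients per relaxation time, under row-norm sampling and any mean-square stable tuning. Second, for every design, our cost is optimal up to logarithms among sub-sampling PDMPs with the same velocity law and control variates, and mini-batches of size $b$ raise this lower bound by a factor $\sqrt b$.
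\end{abstract}

{\bf Keywords}: Acceleration; Bouncy Particle Sampler; Control variates; Hypocoercivity; Leverage scores; Stochastic gradient Langevin dynamics; Sub-sampling

\section{Introduction}\label{sec:intro}

Two things make Markov chain Monte Carlo expensive for large regression problems. Each gradient of the log-posterior needs a pass through the data, and an ill-conditioned posterior needs many gradients. Stochastic gradient Langevin dynamics (SGLD) \cite{WT11} deals with the first by sub-sampling. Momentum deals with the second. For a log-concave target it can replace the relaxation time of the Langevin diffusion by its square root \cite{CLW23,LW22,EL24}. The two remedies do not combine easily. Momentum accumulates gradient noise, and the friction that removes this noise in stochastic gradient Hamiltonian Monte Carlo (SGHMC) \cite{CFG14} also removes the momentum.

Piecewise deterministic Markov processes (PDMPs) offer another way to combine them. The Bouncy Particle Sampler (BPS) \cite{BVD18} and the Zig-Zag sampler \cite{BFR19} have momentum and remain exact under sub-sampling. Fearnhead, Grazzi, Nemeth and Roberts \cite{FGNR24} turned them into simple approximate algorithms, called stochastic gradient PDMPs, which read one observation per step. One motivation was that momentum should improve mixing. Their theory bounds the discretisation error, and their experiments show more robustness than SGLD but similar efficiency. They also report that a mini-batch of size one works best. This leaves open whether such a sampler can be faster than SGLD by more than a constant, and why the smallest batch should be the best.

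We answer both questions for a variant of the stochastic gradient BPS. Suppose that the negative log-likelihood is a sum of $N$ convex factors, whose Hessians have bounded rank and vary by a bounded ratio over the bulk of the posterior. Let $\kappa$ be the sum of the curvatures of the factors divided by the spectral gap $m$ of the posterior. For linear regression with a flat prior and posterior precision $H$, this is $\kappa=\tr H/\lambda_{\min}(H)\ge d$. From a warm start, with well-centred control variates and sampling weights based on leverage, the sampler needs
\[
\tO\big(\sqrt{d\kappa}\,\big)
\]
single-observation gradients per effective sample (Theorem~\ref{thm:main}). Here and below $\tO$ hides logarithmic factors. The sampler stores no matrix, and makes one initial pass through the data for the control variates.

For linear regression we give complementary lower bounds. If $\|H\|\le\tr H/2$, then SGLD and SGHMC with scalar friction and row-norm sampling need at least $\kappa/8$ gradients per relaxation time, for every mean-square stable choice of step size, friction and batch size (Proposition~\ref{prop:langevin}). The gain is therefore the square root of the ratio between the mean and the smallest eigenvalue of $H$, up to logarithms. Among sub-sampling PDMPs with standard Gaussian velocities and the same control variates, our cost is optimal up to logarithms for every design, and the lower bound grows as $\sqrt b$ with the batch size $b$ (Proposition~\ref{prop:batch}).

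The reason for the speed-up is that a reflection damps the velocity only along the gradient of the sampled observation. With control variates, the total damping is dominated by a multiple of the Hessian of the negative log-posterior. Stiff directions, where the noise is large, are damped strongly, while flat directions keep their momentum. We show that damping of this form has only a logarithmic effect on the relaxation time.

To our knowledge, square-root acceleration has not been proved before for a sampler that reads one observation per step. For finite sums, the best general high-accuracy bound that we know is $\tO(N+\kappa\sqrt{Nd})$, due to Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26} and improving on \cite{LST21}. There $\kappa$ is defined using the largest factor curvature. That bound holds from a cold start and without our curvature assumption, but it is linear in $\kappa$. Accelerated PDMPs have been developed for full gradients \cite{LL26,CCLZ26}. For an $m$-strongly convex and $\bar L$-smooth potential, the warm-start bound of \cite{CCLZ26} amounts to $\tO(Nd^{1/4}\sqrt{\bar L/m})$ factor gradients, whereas under our assumptions we need at most $\tO(d\sqrt{\bar L/m})$. Scaling results for sub-sampling PDMPs \cite{BFR19,ABR24} concern large $N$ in a fixed model.

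The rate $\sqrt{d\kappa}$ is familiar in optimisation. It is attained for least squares by accelerated stochastic methods \cite{JKKNS18,AKKLNS20}, while ordinary momentum can fail to accelerate \cite{KNJK18}. Our results are counterparts of these for sampling, including from non-Gaussian posteriors. The proof uses the modified $L^2$ norm of \cite{DMS15}, applied to PDMPs in \cite{ADNR21}, with the shift by the spectral gap used for Langevin dynamics in \cite{FLL26}. Sharper rates for full-gradient PDMPs were obtained by space-time methods in \cite{LW22,EGHLM25}. The new step here is to absorb the whole effect of sub-sampling in the curvature term of Bochner's identity.

Section~\ref{sec:pdmp} defines the continuous-time process and bounds its relaxation time. Section~\ref{sec:sg} gives the algorithm, the main theorem and an extension to cold starts. The lower bounds for linear regression are in Section~\ref{sec:linear}, and Section~\ref{sec:glm} treats logistic and Poisson regression. Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

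\section{PDMP samplers}\label{sec:pdmp}

The target is a probability density $\pi(x)\propto\exp(-U(x))$ on $\RR^d$, where
\begin{equation}\label{eq:U}
U(x)=\frac{m_0}{2}|x-x_0|^2+\sum_{j=1}^N U_j(x).
\end{equation}
The first term is a Gaussian prior, or a flat prior if $m_0=0$. Each factor $U_j$ is convex and $C^\infty$. We write $\bar x$ and $\Sigma$ for the mean and covariance of $\pi$. We fix $m>0$ such that the Poincar\'e inequality
\[
\Var_\pi(f)\le m^{-1}\,\EE_\pi|\nabla f|^2
\]
holds for all smooth $f$. One may take the spectral gap of $\pi$, or a strong convexity constant of $U$. The quantity $\omega=\{m\lambda_{\min}(\Sigma)\}^{-1/2}\ge1$ will appear only inside logarithms. If $\nabla^2U\preceq\bar LI$, then $\omega^2\le\bar L/m$ by the Cram\'er--Rao inequality. We write $r_+=\max(r,0)$, and $\|\cdot\|$ is the operator norm when applied to a matrix.

\subsection{Bouncy Particle Sampler with sub-sampling}

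Given a centring value $\hat x$, control variates split the gradient as $\nabla U=F+\sum_jG_j$, where
\begin{equation}\label{eq:cv}
G_j(x)=\nabla U_j(x)-\nabla U_j(\hat x),\qquad F(x)=\nabla U(\hat x)+m_0(x-\hat x).
\end{equation}
Let $e_j=G_j/|G_j|$, taken to be a fixed unit vector where $G_j=0$. The state is a position and a velocity, $(x,v)\in\RR^d\times\RR^d$. Between events it follows
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot v=-F(x),
\end{equation}
which for \eqref{eq:cv} has an explicit solution costing $O(d)$ operations. There are three types of event, governed by a rate $\gamma>0$ and a switch $\vartheta\in\{0,1\}$.
\begin{itemize}
\item \emph{Reflection.} At rate $(v\cdot G_j)_+$, replace $v$ by $R_jv=v-2(v\cdot e_j)e_j$.
\item \emph{Directional refreshment.} At rate $\vartheta|G_j|$, redraw the component $v\cdot e_j$ from $\cN(0,1)$.
\item \emph{Full refreshment.} At rate $\gamma$, redraw $v$ from $\cN(0,I)$.
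\end{itemize}
If $\vartheta=0$, the prior is flat and $\hat x$ is the mode, then $F=0$ and this is the usual BPS with sub-sampling. Treating a tractable part of the gradient by a Hamiltonian flow is due to \cite{VBDD17}. Redrawing the velocity along a gradient is borrowed from forward event-chain samplers \cite{MDS20}.

\subsection{Relaxation time}

Let $\mu=\pi\otimes\cN(0,I)$, and let $P_t$ be the transition semigroup. The next result applies to a general splitting of the gradient. We use the convention $0/0=0$.

\begin{theorem}\label{thm:gap}
Let $G_1,\dots,G_N$ be any bounded, locally Lipschitz vector fields, put $F=\nabla U-\sum_jG_j$, and let $\tau\ge m^{-1/2}$. Suppose that one of the following conditions holds for all $x,u\in\RR^d$.
\begin{enumerate}
\item[(i)] $\vartheta=1$, $\gamma=\sqrt m$ and $\displaystyle\sum_j\frac{(G_j(x)\cdot u)^2}{|G_j(x)|}\le\tau\,u^\top\nabla^2U(x)u$.
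\item[(ii)] $\vartheta=0$, $\gamma=m\tau$ and $\displaystyle\Big(\sum_j|G_j(x)\cdot u|\Big)^2\le m\tau^2\,u^\top\nabla^2U(x)u$.
\end{enumerate}
Then $\mu$ is invariant, and every $f\in L^2(\mu)$ with mean zero satisfies
\[
\|P_tf\|_{L^2(\mu)}\le1.1\,e^{-t/(26\tau)}\,\|f\|_{L^2(\mu)}.
\]
\end{theorem}

Appendix~\ref{app:gap} contains the proof. The bound does not involve the dimension, the total event rate or an upper bound on the Hessian.

Linear regression shows informally why (i) should hold with $\tau$ close to $m^{-1/2}$. There $G_j(x)=a_ja_j^\top(x-\hat x)$ for a covariate vector $a_j$, and events act on the velocity like a friction with matrix
\[
\sum_j|G_j|\,e_je_j^\top=\sum_j|e_j\cdot(x-\hat x)|\;a_ja_j^\top .
\]
No direction has posterior standard deviation above $m^{-1/2}$, so this matrix is typically at most of order $H/\sqrt m$, where $H=\sum_ja_ja_j^\top$. An oscillator with stiffness $\lambda\ge m$ and friction between $\sqrt m$ and $\lambda/\sqrt m$ relaxes in time $O(m^{-1/2})$. Sub-sampling thus supplies a form of the Hessian-driven damping used in optimisation \cite{AABR02}, without any Hessian being computed.

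\section{An accelerated stochastic gradient PDMP sampler}\label{sec:sg}

Algorithm~\ref{alg} simulates the process approximately. It samples one factor at each tick of a Poisson clock of rate $1/\epsilon$, with probabilities $p_1,\dots,p_N>0$, and evaluates the gradient of that factor at $x$ and $\hat x$. The Euler scheme of \cite{FGNR24} uses intervals of fixed length and an event probability of the form $1-e^{-\epsilon\lambda}$. We use exponential intervals and the probability $\epsilon\lambda$, clipped at one. This is thinning \cite{LS79} with a bound that may fail, as in \cite{PGCP17}, and such failures are the only source of bias.

\begin{algorithm}[hbt!]
\caption{Stochastic gradient BPS with a Poisson clock}\label{alg}
\begin{algorithmic}
\REQUIRE Position $x$, centring value $\hat x$, weights $p$, and $\epsilon,\gamma,\vartheta,T$.
\STATE Compute $\nabla U(\hat x)$, draw $v\sim\cN(0,I)$ and set $t=0$.
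\LOOP
\STATE Draw $\Delta\sim\mathrm{Exp}(\epsilon^{-1}+\gamma)$ and follow \eqref{eq:flow} for time $\min(\Delta,T-t)$.
\STATE $t\gets t+\Delta$. Stop if $t\ge T$.
\STATE Draw $u,u'\sim\mathrm{Unif}(0,1)$ independently.
\IF{$u'<\gamma/(\epsilon^{-1}+\gamma)$}
\STATE $v\sim\cN(0,I)$
\ELSE
\STATE Draw $J\sim p$ and set $g=G_J(x)/p_J$, $e=e_J(x)$.
\IF{$u<\vartheta\epsilon|g|$}
\STATE $v\gets v+(\xi-v\cdot e)e$, with $\xi\sim\cN(0,1)$
\ELSIF{$u<\vartheta\epsilon|g|+\epsilon(v\cdot g)_+$}
\STATE $v\gets v-2(v\cdot e)e$
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We assume that the curvature of each factor is stable within a logarithmic number, $3\ell$, of posterior standard deviations. Outside this window only convexity is needed.

\begin{assumption}\label{ass}
There are constants $\ell\ge20$ and $K\ge1$, non-zero positive semi-definite matrices $W_j$ of rank at most $k$, and numbers $\sigma_j>0$ with $\sigma_j^2\ge\tr(W_j\Sigma)$, for which the following holds. Let $z^{(j)}$ be the orthogonal projection of $z$ onto the range of $W_j$, and define the seminorm
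\[
q_j(z)=\max\Big\{\sigma_j^{-1}(z^\top W_jz)^{1/2},\ (m/k)^{1/2}|z^{(j)}|\Big\}.
\]
Then, for every $j$,
\begin{enumerate}
\item[(a)] $K^{-1}W_j\preceq\nabla^2U_j(x)\preceq W_j$ whenever $q_j(x-\bar x)\le3\ell$;
\item[(b)] $q_j(\hat x-\bar x)\le\ell$.
\end{enumerate}
\end{assumption}

Condition (b) holds for $\hat x=\bar x$. By \eqref{eq:tail} below, it also holds for a posterior draw with probability at least $1-Ne^{2-\ell}$. The number $\sigma_j^2$ plays the role of the leverage of observation $j$. Define
\[
\kappa=\frac1m\sum_j\|W_j\|,\qquad d_*=\sum_j\sigma_j^2,\qquad c_j=\sigma_j\|W_j\|^{1/2},\qquad \cC=\frac1{\sqrt m}\max_j\frac{c_j}{p_j}.
\]
We tune the algorithm by
\begin{equation}\label{eq:tuning}
A=\begin{cases}K\sqrt k,&\vartheta=1,\\ \sqrt{K(1+d_*)},&\vartheta=0,\end{cases}
\qquad \tau=\frac{4\ell A}{\sqrt m},\qquad \frac1\epsilon=8\ell^{3/2}\sqrt m\,\cC,
\end{equation}
with $\gamma=\sqrt m$ if $\vartheta=1$ and $\gamma=m\tau$ if $\vartheta=0$.

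\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Run Algorithm~\ref{alg} with the tuning \eqref{eq:tuning} for time $T=n\tau$, where $n\ge1$, from a position with law $\nu$ such that $\|\dd\nu/\dd\pi\|_{L^2(\pi)}\le M$. Let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:ell}
\ell\ge2\log\big\{nM^2NA\omega(1+\cC)/\delta^2\big\}.
\end{equation}
Then the position $X_t$ satisfies
\[
\|\mathrm{Law}(X_T)-\pi\|_{TV}\le Me^{-n/26}+\delta,
\]
and, for every measurable $f\colon\RR^d\to[0,1]$,
\[
\EE\Big|\frac1T\int_0^Tf(X_t)\,\dd t-\EE_\pi f\Big|\le8M\sqrt{\frac{\Var_\pi(f)}{n}}+\delta .
\]
The expected number of factors sampled is $32\,n\,\ell^{5/2}A\,\cC$. If $\sigma_j^2=\tr(W_j\Sigma)$ and $p_j\propto c_j$, this number is at most
\[
46\,n\,\ell^{5/2}K^{3/2}\sqrt{kd\kappa}\quad\text{if }\vartheta=1,\qquad
79\,n\,\ell^{5/2}K^{3/2}\,d\sqrt\kappa\quad\text{if }\vartheta=0 .
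\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the second bound, $n$ is the effective sample size up to a constant. When $K$ and $k$ are bounded, the cost per effective sample with $\vartheta=1$ is therefore $\tO(\sqrt{d\kappa})$. With $\vartheta=0$, the ordinary reflections already give square-root dependence on $\kappa$, for factors of any rank, with a further factor $\sqrt d$ in the bound.

Weights within a constant factor of $c_j/\sum_ic_i$ lose only a constant. Uniform sampling multiplies the cost by the ratio of the largest $c_j$ to their average. Finally, $\sum_j\|W_j\|\le K\tr\nabla^2U(\bar x)$, so $\kappa\le Kd\bar L/m$ if $\nabla^2U\preceq\bar LI$. This gives the comparison with full-gradient samplers in Section~\ref{sec:intro}.

\subsection{Extension to a cold start}

If the curvature bounds hold everywhere, Gaussian annealing (see, for example, \cite{GLL20}) supplies both the warm start and the centring value.

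\begin{corollary}\label{cor:cold}
Suppose that $K^{-1}W_j\preceq\nabla^2U_j\preceq W_j$ on $\RR^d$, with $W_j$ non-zero and of rank at most $k$. Put $\underline H=m_0I+K^{-1}\sum_jW_j$, and take $m=\lambda_{\min}(\underline H)>0$ and $\sigma_j^2=\tr(W_j\underline H^{-1})$. Suppose that the mode of $\pi$ and the numbers $m,K,k,\kappa,c_1,\dots,c_N$ are given. Then repeated runs of Algorithm~\ref{alg} produce a point whose law is within $\delta$ of $\pi$ in total variation, using an expected
\[
\tO\Big(\sqrt d\,\big\{N+K^{3/2}\sqrt{kd\kappa}\big\}\Big)
\]
factor gradients. The hidden factor is polylogarithmic in $N,d,K,1+\kappa$ and $1/\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:cold}. For bounded $K$ and $k$, this is of smaller order than $N+\kappa\sqrt{Nd}$ when $d\le N\ll\kappa^2$.

\section{Illustrative example: Linear regression}\label{sec:linear}

Let $U_j(x)=(a_j\cdot x-y_j)^2/2$ with $a_j\ne0$. Take $d\ge2$, a flat prior and $H=\sum_ja_ja_j^\top$ positive definite. Centre the control variates at the least squares estimate, and place the origin there. Assumption~\ref{ass} then holds for every $\ell\ge20$, with
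\[
W_j=a_ja_j^\top,\quad K=k=1,\quad\sigma_j^2=a_j^\top H^{-1}a_j,\quad m=\lambda_{\min}(H),\quad\kappa=\frac{\tr H}{m}.
\]
With $\vartheta=1$ and $p_j\propto c_j$, the cost per effective sample is $\tO(\cC_*)$ for every design, where
\[
\cC_*=m^{-1/2}\sum_j\sigma_j|a_j|\le\sqrt{d\kappa}.
\]

We compare this with samplers that use the mini-batch gradient
\begin{equation}\label{eq:batch}
g(x)=\frac1b\sum_{i=1}^b\frac{G_{J_i}(x)}{p_{J_i}},\qquad J_1,\dots,J_b\ \text{independent with law }p,
\end{equation}
which we count as $b$ evaluations. Consider first
\begin{equation}\label{eq:sghmc}
x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta\,g_t(x_t)+\xi_t,\qquad\xi_t\sim\cN(0,\varsigma^2I),
\end{equation}
with a fresh batch and fresh noise at each iteration. This includes SGLD, for which $\beta=0$, and the SGHMC scheme of \cite{CFG14} with scalar friction.

\begin{proposition}\label{prop:langevin}
Let $p_j\propto|a_j|^2$, and take any $b\ge1$, $\eta>0$, $\varsigma>0$ and $\beta\in[0,1)$. Suppose that the chain $(x_t,x_{t-1})$ is mean-square stable, in the sense that it has an invariant law with finite second moments. Then its transition operator has a non-zero linear eigenfunction, possibly complex, whose eigenvalue $\varrho$ satisfies
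\[
1-|\varrho|\le\frac{4bm}{\tr H-\|H\|}.
\]
In particular, if $\|H\|\le\tr H/2$, the relaxation time $(1-|\varrho|)^{-1}$ corresponds to at least $\kappa/8$ factor gradients.
\end{proposition}

The proposition places no requirement on accuracy. It applies however biased the invariant law may be.

For a comparison in which every method samples uniformly, fix any $\lambda_1,\dots,\lambda_d>0$. Let $h_j$ consist of the first $d$ entries of row $j$ of a Hadamard matrix of order $N\ge d$, and put $a_j=N^{-1/2}\mathrm{diag}(\lambda)^{1/2}h_j$. Then $H=\mathrm{diag}(\lambda)$, $|a_j|^2=\tr H/N$ and $\sigma_j^2=d/N$. Both sets of weights are uniform, and $\cC_*=\sqrt{d\kappa}$. If $d\ge3$, one eigenvalue is $1$ and the others equal $\chi\ge1$, then Algorithm~\ref{alg} costs $\tO(d\sqrt\chi)$, whereas \eqref{eq:sghmc} costs $\Omega(d\chi)$.

We next consider other PDMPs. The balance condition that makes a sub-sampling PDMP exact says that the event rates for a batch at $v$ and at the reflected velocity differ by $v\cdot g$. The rate is therefore at least $(v\cdot g)_+$, and this is all that we use.

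\begin{proposition}\label{prop:batch}
Take any $p$ and $b$. Let $(X_t,V_t)$ be a stationary process with marginal law $\mu$ and $\dot X_t=V_t$. Suppose that each batch $(j_1,\dots,j_b)$ triggers events at rate at least $p_{j_1}\cdots p_{j_b}(v\cdot g(x))_+$, and that each such event costs $b$ evaluations. Then some linear function of $X_t$ has autocorrelation at least $1/2$ at all lags up to $m^{-1/2}$, and the expected number of evaluations in time $m^{-1/2}$ is at least $\sqrt b\;\cC_*/16$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}. The bound on the autocorrelation is an instance of the limit on acceleration by lifting \cite{EL24}. Together with Theorem~\ref{thm:main}, Proposition~\ref{prop:batch} identifies $\cC_*$ as the optimal cost in this class, up to logarithms, and shows that it is attained with $b=1$. This supports the advice in \cite{FGNR24} to use a single observation per step.

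\section{Logistic and Poisson regression}\label{sec:glm}

Let $U_j(x)=\phi_j(a_j\cdot x)$ with $a_j\ne0$. Here $\phi_j(t)=\log(1+e^t)-y_jt$ for logistic regression and $\phi_j(t)=e^t-y_jt$ for Poisson regression. Let $r_j$ be the posterior standard deviation of the linear predictor $a_j\cdot x$, and suppose that
\begin{equation}\label{eq:glm}
r_j\le1/\ell\quad\text{and}\quad|a_j\cdot(\hat x-\bar x)|\le\ell r_j\qquad\text{for all }j,
\end{equation}
where $\ell\ge20$ satisfies \eqref{eq:ell}.

Take $W_j=e^3\phi_j''(a_j\cdot\bar x)\,a_ja_j^\top$, $k=1$ and $\sigma_j^2=\tr(W_j\Sigma)$. Since $r_j\le|a_j|/\sqrt m$, we have $q_j(z)=|a_j\cdot z|/r_j$. Both models satisfy $|\phi_j'''|\le\phi_j''$. Hence $\phi_j''(a_j\cdot x)/\phi_j''(a_j\cdot\bar x)$ lies in $[e^{-3},e^3]$ whenever $q_j(x-\bar x)\le3\ell$, and Assumption~\ref{ass} holds with $K=e^6$. With $\vartheta=1$ and $p_j\propto c_j$, the cost per effective sample from a warm start is
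\[
\tO\Big(\sqrt{d\,\tr\nabla^2U(\bar x)/m}\Big).
\]
No global Lipschitz bound on the gradient is used, and for Poisson regression there is none. For a balanced design one expects $r_j^2$ to be of order $d/N$. In that case the first part of \eqref{eq:glm} asks only that $N$ exceed $d$ by logarithmic factors.

\section{Discussion}\label{sec:discussion}

For convex factors with stable curvature, a stochastic gradient BPS retains the square-root speed-up associated with momentum while reading one observation per step. In linear regression, under the conditions of Proposition~\ref{prop:langevin}, SGLD and SGHMC with scalar friction do not.

The results have several limitations. They concern Algorithm~\ref{alg}, and we have not shown that the Euler scheme of \cite{FGNR24} is accelerated at a given accuracy. The tuning depends on posterior quantities that would have to be estimated, and the constants are not optimised. The lower bounds apply to the stated classes of samplers. A dense preconditioner can remove the dependence on $\kappa$, at the price of storing a $d\times d$ matrix or solving linear systems, and we do not claim that Corollary~\ref{cor:cold} improves on such methods.

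It remains open whether the factor $\sqrt d$ in the cold-start bound can be removed, which would match the cost of accelerated least squares \cite{AKKLNS20}. It would also be useful to weaken Assumption~\ref{ass}, so as to cover non-smooth losses and logistic regression with poorly determined linear predictors. Finally, our argument relies on reflections aligned with the sampled gradient. The Zig-Zag sampler damps along the coordinate axes, and we do not expect it to enjoy the same speed-up for correlated designs.

\begin{thebibliography}{99}
\small
\bibitem{AKKLNS20} N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. \emph{ALT}, 2020.
\bibitem{ABR24} S. Agrawal, J. Bierkens and G. O. Roberts. Large sample scaling analysis of the Zig-Zag algorithm for Bayesian inference. Preprint, 2024.
\bibitem{AABR02} F. Alvarez, H. Attouch, J. Bolte and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.} 81, 2002.
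\bibitem{ADNR21} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{BFR19} J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{BVD18} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{CLW23} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.
\bibitem{CCDR26} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCLZ26} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
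\bibitem{CFG14} T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.
\bibitem{DMS15} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem{EGHLM25} A. Eberle, A. Guillin, L. Hahn, F. L\"orler and M. Michel. Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality. arXiv:2503.04238, 2025.
\bibitem{EL24} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{FLL26} Z. Fan, B. Li and J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint, 2026.
\bibitem{FGNR24} P. Fearnhead, S. Grazzi, C. Nemeth and G. Roberts. Stochastic gradient piecewise deterministic Monte Carlo samplers. arXiv:2406.19051, 2024.
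\bibitem{GLL20} R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.
\bibitem{JKKNS18} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. \emph{COLT}, 2018.
\bibitem{KNJK18} R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. \emph{ICLR}, 2018.
\bibitem{LST21} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LS79} P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26, 1979.
\bibitem{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
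\bibitem{LL26} J. Lu and Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413, 2026.
\bibitem{LW22} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{MDS20} M. Michel, A. Durmus and S. S\'en\'ecal. Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. \emph{J. Comput. Graph. Statist.} 29, 2020.
\bibitem{PGCP17} A. Pakman, D. Gilboa, D. Carlson and L. Paninski. Stochastic bouncy particle sampler. \emph{ICML}, 2017.
\bibitem{VBDD17} P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296, 2017.
\bibitem{WT11} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
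\bibitem{W85} N. Wielens. The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.} 61, 1985.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

In this appendix $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, with the Euclidean or Frobenius norm for vector- or matrix-valued functions. Let $\Pi$ average over $v$, and let $\Pi_j$ average over the single component $s_j=v\cdot e_j(x)$. Both are orthogonal projections that commute with multiplication by functions of $x$. Let $\sS$ denote the flip $v\mapsto-v$, acting on states or on functions.

\paragraph{Invariance and the adjoint.}
Consider first the process with neither kind of refreshment, and write $P^0_t$ for its semigroup. Put $E(x,v)=U(x)-\min U+|v|^2/2$. Reflections preserve $E$, and along the flow $\dot E=\sum_jv\cdot G_j=O(E^{1/2})$. Hence $v$, $x$ and the event rates are bounded on bounded time intervals, and the process does not explode.

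The flow $\Phi_t$ of \eqref{eq:flow} preserves Lebesgue measure and satisfies $\Phi_{-t}=\sS\Phi_t\sS$. Since $r_+-r=(-r)_+$, along the flow from any state $z$ we have
\[
e^{-E(z)}\exp\Big\{-\int_0^t\sum_j(v\cdot G_j)_+\Big\}
=e^{-E(\Phi_tz)}\exp\Big\{-\int_0^t\sum_j(-v\cdot G_j)_+\Big\}.
\]
Let $Q_t$ be the semigroup of the flow killed at the total reflection rate. The change of variable $z\mapsto\Phi_tz$ gives $\langle Q_tf,g\rangle=\langle f,\sS Q_t\sS g\rangle$ for $f,g\ge0$. The same identity holds for $\mathcal Jf=\sum_j(v\cdot G_j)_+\,f\circ R_j$, because $R_j$ preserves $\mu$ and reverses $v\cdot G_j$.

Conditioning on the number of reflections writes $P_t^0$ as a sum over $i\ge0$ of integrals of $Q_{t_0}\mathcal JQ_{t_1}\cdots\mathcal JQ_{t_i}$ over $t_0+\dots+t_i=t$. Therefore $\langle P^0_tf,g\rangle=\langle f,\sS P^0_t\sS g\rangle$. Taking $g=1$ shows that $\mu$ is invariant. As paths are right-continuous, $P_t^0$ is a strongly continuous contraction semigroup on $L^2(\mu)$.

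The refreshments have bounded rates. They add to the generator the bounded self-adjoint operator $\vartheta\sum_j|G_j|(\Pi_j-I)+\gamma(\Pi-I)$, which commutes with $\sS$ and annihilates constants. So $\mu$ is invariant for $P_t$, and its generator $\cL$ satisfies $\cL^*=\sS\cL\sS$. Writing $f^\perp=f-\Pi f$, we also have, for $f\in\mathrm{Dom}(\cL)$,
\begin{equation}\label{eq:diss}
\langle\cL f,f\rangle\le-\gamma\|f^\perp\|^2-\vartheta\cD(f),\qquad
\cD(f)=\sum_j\int|G_j|\,(f-\Pi_jf)^2\,\dd\mu .
\end{equation}

Let $g$ be smooth, compactly supported in $x$ and polynomial in $v$. In stationarity its jumps have integrable total variation over bounded times, so Dynkin's formula applies to $\sS g$. It follows that $g\in\mathrm{Dom}(\cL^*)$ and
\begin{align}
\cL^*g={}&-v\cdot\nabla_xg+F\cdot\nabla_vg+\sum_j(-v\cdot G_j)_+(g\circ R_j-g)\notag\\
&+\vartheta\sum_j|G_j|(\Pi_jg-g)+\gamma(\Pi g-g).\label{eq:adj}
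\end{align}

\paragraph{Two identities.}
Let $L=\Delta-\nabla U\cdot\nabla$. This operator is essentially self-adjoint on $C_c^\infty(\RR^d)$ in $L^2(\pi)$ \cite{W85}, and $-L\ge m$ on functions with mean zero. For $\psi\in C_c^\infty$, Bochner's identity reads
\begin{equation}\label{eq:bochner}
\|L\psi\|^2=\|\nabla^2\psi\|^2+\mathcal H(\psi),\qquad\mathcal H(\psi)=\int\nabla\psi^\top\nabla^2U\,\nabla\psi\,\dd\pi .
\end{equation}

Take $g=v\cdot\nabla\psi$ in \eqref{eq:adj}. The $j$th reflection contributes $2(-s_j)_+^2\,G_j\cdot\nabla\psi$, and the $j$th directional refreshment contributes $-\vartheta s_j\,G_j\cdot\nabla\psi$. Using $F+\sum_jG_j=\nabla U$, we obtain the second of the following identities. The first is immediate.
\begin{align}
\cL^*\psi&=-v\cdot\nabla\psi,\label{eq:id1}\\
\cL^*(v\cdot\nabla\psi)&=-L\psi-(v^\top\nabla^2\psi\,v-\Delta\psi)-\gamma\,v\cdot\nabla\psi+\sum_j(G_j\cdot\nabla\psi)\,h(s_j).\label{eq:id2}
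\end{align}
Here $h(s)=2(-s)_+^2-1-\vartheta s$. Under $\cN(0,1)$ the function $h$ has mean zero. Its variance is $5$ if $\vartheta=0$, and $6+4\EE|s|<10$ if $\vartheta=1$.

By \eqref{eq:bochner} and convexity, convergence of $\psi$ in the graph norm of $L$ implies convergence in $L^2$ of $\nabla\psi$, $\nabla^2\psi$ and $(\nabla^2U)^{1/2}\nabla\psi$. The $G_j$ are bounded and $\cL^*$ is closed. Hence \eqref{eq:bochner}--\eqref{eq:id2} extend to all $\psi\in\mathrm{Dom}(L)$.

\paragraph{The corrector.}
For $f$ with mean zero, define
\[
\rho=\Pi f,\qquad\psi=(m-L)^{-1}\rho,\qquad B(f)=\langle f,v\cdot\nabla\psi\rangle,\qquad\cI=\langle\rho,-L\psi\rangle .
\]
The spectral theorem gives $\|\nabla\psi\|^2\le\|\rho\|^2/(4m)$ and $\cI\ge\|\rho\|^2/2$. In particular,
\begin{equation}\label{eq:B}
|B(f)|\le\|f^\perp\|\,\|\nabla\psi\|\le\frac{\|f\|^2}{4\sqrt m}.
\end{equation}
Substituting $\rho=(m-L)\psi$ and using \eqref{eq:bochner} gives
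\begin{equation}\label{eq:I}
\cI=m\|\nabla\psi\|^2+\|\nabla^2\psi\|^2+\mathcal H(\psi).
\end{equation}

Now let $f=P_tf_0$, where $f_0\in\mathrm{Dom}(\cL)$ has mean zero. As $B$ is a bounded quadratic form,
\[
\frac{\dd}{\dd t}B(f)=\langle f,\cL^*(v\cdot\nabla\psi)\rangle+\langle f,v\cdot\nabla\dot\psi\rangle,\qquad\dot\psi=(m-L)^{-1}\Pi\cL f .
\]
By \eqref{eq:id1},
\[
m\|\dot\psi\|^2+\|\nabla\dot\psi\|^2=\langle\cL f,\dot\psi\rangle=-\langle f,v\cdot\nabla\dot\psi\rangle\le\|f^\perp\|\,\|\nabla\dot\psi\| .
\]
Thus $\|\nabla\dot\psi\|\le\|f^\perp\|$ and $\langle f,v\cdot\nabla\dot\psi\rangle\ge-\|f^\perp\|^2$.

The function $v^\top\nabla^2\psi\,v-\Delta\psi$ is centred in $v$ and has norm $\sqrt2\|\nabla^2\psi\|$. So \eqref{eq:id2} gives
\begin{equation}\label{eq:dB}
\frac{\dd}{\dd t}B(f)\ge\cI-\sqrt2\,\|f^\perp\|\,\|\nabla^2\psi\|-\gamma\|f^\perp\|\,\|\nabla\psi\|-|Z|-\|f^\perp\|^2,
\end{equation}
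where $Z=\sum_j\langle f,(G_j\cdot\nabla\psi)h(s_j)\rangle$ contains the whole effect of sub-sampling.

In case (i), we may replace $f$ by $f-\Pi_jf$ in the $j$th term of $Z$, because $\Pi_jh(s_j)=0$. The Cauchy--Schwarz inequality then gives
\[
Z^2\le10\,\cD(f)\sum_j\int\frac{(G_j\cdot\nabla\psi)^2}{|G_j|}\,\dd\pi\le10\,\tau\,\cD(f)\,\mathcal H(\psi).
\]
In case (ii), we replace $f$ by $f^\perp$ and use the triangle inequality in $L^2$ of the velocity. This gives
\[
Z^2\le5\|f^\perp\|^2\int\Big(\sum_j|G_j\cdot\nabla\psi|\Big)^2\dd\pi\le5m\tau^2\|f^\perp\|^2\,\mathcal H(\psi).
\]

By \eqref{eq:I} and the Cauchy--Schwarz inequality, the three middle terms subtracted in \eqref{eq:dB} sum to at most $\sqrt{\cI\,\Xi}\le(\cI+\Xi)/2$. Here $\Xi=3\|f^\perp\|^2+10\tau\cD(f)$ in case (i), and $\Xi=(2+6m\tau^2)\|f^\perp\|^2$ in case (ii). Since $m\tau^2\ge1$, in both cases $\gamma\tau\ge1$ and
\begin{equation}\label{eq:dB2}
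\frac{\dd}{\dd t}B(f)\ge\frac14\|\rho\|^2-5\tau\big\{\gamma\|f^\perp\|^2+\vartheta\cD(f)\big\}.
\end{equation}

\paragraph{Conclusion.}
Put $\mathcal E(f)=\|f\|^2-B(f)/(3\tau)$. By \eqref{eq:B}, $\frac{11}{12}\|f\|^2\le\mathcal E(f)\le\frac{13}{12}\|f\|^2$. Combining \eqref{eq:diss} and \eqref{eq:dB2},
\[
\frac{\dd}{\dd t}\mathcal E(f)\le-\frac{\|\rho\|^2}{12\tau}-\frac\gamma3\|f^\perp\|^2\le-\frac{\|f\|^2}{12\tau}\le-\frac{\mathcal E(f)}{13\tau}.
\]
Therefore $\|P_tf_0\|^2\le\frac{13}{11}e^{-t/(13\tau)}\|f_0\|^2$. The theorem follows because $\mathrm{Dom}(\cL)$ is dense. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We construct a localised process that satisfies Theorem~\ref{thm:gap}, and then show that the algorithm follows it with high probability.

\paragraph{A tail bound.}
A log-concave random vector $Y$ with $\EE|Y|^2\le1$ satisfies $\Pr(|Y|>r)\le e^{1-r}$ \cite[Lemma 5.17]{LV07}. If $X\sim\pi$, each of the two terms defining $q_j(X-\bar x)$ is the norm of such a vector. For the second term this uses $\Sigma\preceq I/m$. Hence
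\begin{equation}\label{eq:tail}
\pi\{x:q_j(x-\bar x)>r\}\le e^{2-r}.
\end{equation}

\paragraph{The localised process.}
Define
\[
\widetilde G_j(x)=\min\big\{1,\,(3-q_j(x-\bar x)/\ell)_+\big\}\,G_j(x),\qquad\widetilde F=\nabla U-\sum_j\widetilde G_j .
\]
The part of each gradient that is cut off is thus moved into the deterministic flow, where it causes no friction. The fields $\widetilde G_j$ are locally Lipschitz.

Suppose that $\widetilde G_j(x)\ne0$, and put $w=x-\hat x$. Then $q_j(w)\le4\ell$, and the segment from $\hat x$ to $x$ lies in the window of Assumption~\ref{ass}(a). So $G_j(x)=\bar Hw$, where the average $\bar H$ of $\nabla^2U_j$ along the segment satisfies
\[
0\preceq\bar H\preceq W_j\preceq K\nabla^2U_j(x).
\]
It follows that $|G_j|^2\le\|W_j\|\,w^\top W_jw$, and so
\begin{equation}\label{eq:Gbound}
|\widetilde G_j|\le4\ell c_j .
\end{equation}

The Cauchy--Schwarz inequality for $\bar H$ gives
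\begin{equation}\label{eq:CS}
(G_j\cdot u)^2\le(w^\top\bar Hw)(u^\top\bar Hu)\le K\,(w^\top\bar Hw)\;u^\top\nabla^2U_j(x)u .
\end{equation}
We bound $w^\top\bar Hw$ in two ways. Since $G_j$ lies in the range of $W_j$,
\[
w^\top\bar Hw=G_j\cdot w^{(j)}\le4\ell\sqrt{k/m}\,|G_j|.
\]
Also $w^\top\bar Hw\le w^\top W_jw\le16\ell^2\sigma_j^2$.

Insert the first bound in \eqref{eq:CS} and sum over $j$. As all factors are convex and the cutoff is at most one, the fields $\widetilde G_j$ satisfy the inequality in Theorem~\ref{thm:gap}(i) with $\tau=4\ell K\sqrt{k/m}$. The second bound, with the Cauchy--Schwarz inequality over $j$, gives
\[
\Big(\sum_j|\widetilde G_j\cdot u|\Big)^2\le16\ell^2Kd_*\;u^\top\nabla^2U(x)u ,
\]
which implies the inequality in (ii). Thus, for either value of $\vartheta$, Theorem~\ref{thm:gap} applies to the process $(\widetilde X_t,\widetilde V_t)$ built from $\widetilde F$ and $\widetilde G_j$, with $\tau$ as in \eqref{eq:tuning}.

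Densities evolve under $P_t^*$, which has the same norm as $P_t$ on functions with mean zero. Starting from $\nu\otimes\cN(0,I)$, we therefore have
\[
\|\mathrm{Law}(\widetilde X_T)-\pi\|_{TV}\le Me^{-n/26}.
\]
In stationarity, the variance of $T^{-1}\int_0^Tf(\widetilde X_t)\,\dd t$ is at most
\[
\frac2T\int_0^\infty1.1\,e^{-t/(26\tau)}\,\dd t\;\Var_\pi(f)\le\frac{64\Var_\pi(f)}{n}.
\]
By the Cauchy--Schwarz inequality, the mean absolute error when starting from $\nu$ is at most $8M\{\Var_\pi(f)/n\}^{1/2}$. To obtain both error bounds, it remains to couple the algorithm with this process so that they differ with probability at most $\delta$.

\paragraph{The coupling.}
On the set $\mathcal W=\{x:q_j(x-\bar x)\le2\ell\text{ for all }j\}$ we have $\widetilde G_j=G_j$ and $\widetilde F=F$. By \eqref{eq:tuning},
\[
p_j/\epsilon\ge8\ell^{3/2}c_j\ge4\ell c_j\big(1+\sqrt{2\ell}\big).
\]
Together with \eqref{eq:Gbound}, this shows that on $\mathcal W$ the two processes have the same flow and the same refreshment rates. The rate of the $j$th reflection in the algorithm falls short of $(v\cdot G_j)_+$ by
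\[
\big\{\vartheta|G_j|+(v\cdot G_j)_+-p_j/\epsilon\big\}_+\le4\ell c_j\big(v\cdot e_j-\sqrt{2\ell}\big)_+ .
\]
Couple the processes by thinning the reflections of the localised one. They then agree until it leaves $\mathcal W$ or one of its reflections is removed.

Start the localised process from $\mu$. For a standard normal $\xi$ we have $\EE(\xi-\sqrt{2\ell})_+\le e^{-\ell}$. Also $\sum_jc_j\le\sqrt m\,\cC$. The expected number of reflections removed in $\mathcal W$ up to time $T$ is therefore at most
\[
4\ell\,T\,e^{-\ell}\sum_jc_j\le16\,n\ell^2A\,\cC\,e^{-\ell}.
\]

Next, $t\mapsto q_j(\widetilde X_t-\bar x)$ is absolutely continuous, with derivative at most $q_j(\widetilde V_t)$ in modulus. Moreover,
\[
\EE\,q_j(\widetilde V_t)\le(\tr W_j)^{1/2}/\sigma_j+\sqrt m\le2\omega\sqrt m .
\]
To exceed $2\ell$, this function must either start above $\ell$, or rise by $\ell$ while above $\ell$. At each time, position and velocity are independent. Markov's inequality and \eqref{eq:tail} give
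\[
\Pr\Big(\sup_{t\le T}q_j(\widetilde X_t-\bar x)>2\ell\Big)\le e^{2-\ell}\Big(1+\frac{2\omega\sqrt m\,T}{\ell}\Big)\le67\,nA\omega\,e^{-\ell}.
\]

Summing over $j$ and adding the removed reflections, the coupling fails with probability at most
\[
(67+16\ell^2)\,e^{-\ell}\,nNA\omega(1+\cC)\le\delta^2/M^2 .
\]
Here we used \eqref{eq:ell}, and the fact that $(67+16\ell^2)e^{-\ell/2}\le1$ for $\ell\ge20$. By the Cauchy--Schwarz inequality, the failure probability when starting from $\nu$ is at most $\delta$.

\paragraph{The cost.}
The number of factors sampled is Poisson with mean $T/\epsilon=32n\ell^{5/2}A\,\cC$. If $p_j\propto c_j$, then
\begin{equation}\label{eq:Cbound}
\cC=m^{-1/2}\sum_j\sigma_j\|W_j\|^{1/2}\le\sqrt{d_*\kappa}.
\end{equation}

Suppose that $\sigma_j^2=\tr(W_j\Sigma)$, and let $z=X-\bar x$ with $X\sim\pi$. Integration by parts, convexity of each term in \eqref{eq:U}, and Assumption~\ref{ass}(a) give
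\[
d=\EE\big[z\cdot\{\nabla U(X)-\nabla U(\bar x)\}\big]\ge\frac1K\sum_j\EE\big[z^\top W_jz\;\mathbf 1\{q_j(z)\le3\ell\}\big].
\]
Now $\EE[z^\top W_jz]=\sigma_j^2$ and $z^\top W_jz\le\sigma_j^2q_j(z)^2$. By \eqref{eq:tail} and $3\ell\ge60$, we have $\EE[q_j(z)^2\mathbf 1\{q_j(z)>3\ell\}]\le1/2$. So the $j$th expectation above is at least $\sigma_j^2/2$, and $d_*\le2Kd$. Substituting this in \eqref{eq:tuning} and \eqref{eq:Cbound} gives the stated costs. \qed

\section{Proof of Corollary \ref{cor:cold}}\label{app:cold}

Let $x^*$ be the mode. For $\lambda\ge0$, let $\pi_\lambda$ have density $Z(\lambda)^{-1}\exp\{-U(x)-\lambda|x-x^*|^2/2\}$. Its potential has the form \eqref{eq:U}, up to a constant. Its Hessian lies between $\underline H+\lambda I$ and $(\bar L+\lambda)I$, where $\bar L=m(1+\kappa)$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, its covariance lies between $(\bar L+\lambda)^{-1}I$ and $\underline H^{-1}$.

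The same $m$, $W_j$ and $\sigma_j$ therefore serve for every $\lambda$, with $\omega^2\le(\bar L+\lambda)/m$, and Assumption~\ref{ass}(a) holds for every $\ell$. Take $\vartheta=1$ and $p_j\propto c_j$. Since $d_*\le Kd$, \eqref{eq:Cbound} gives $\cC\le\sqrt{Kd\kappa}$.

Define $m+\lambda_i=m(1+d^{-1/2})^{i_*-i}$ for $i=0,\dots,i_*$, where $i_*$ is the least integer for which $m+\lambda_0\ge\bar Ld/\delta$. Then $\lambda_{i_*}=0$ and $i_*=\tO(\sqrt d)$. The density of $\cN(x^*,(\bar L+\lambda_0)^{-1}I)$ with respect to $\pi_{\lambda_0}$ is at most
\[
\{(\bar L+\lambda_0)/(m+\lambda_0)\}^{d/2}\le e^{\delta/2},
\]
so these laws are within $\delta/2$ in total variation.

Strong convexity and integration by parts give $\EE_{\pi_\lambda}|X-x^*|^2\le d/(m+\lambda)$. The Poincar\'e inequality for $\pi_\lambda$ then gives
\[
(\log Z)''(\lambda)=\Var_{\pi_\lambda}\big(|X-x^*|^2/2\big)\le\frac{d}{(m+\lambda)^2}.
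\]
As $\lambda_i-\lambda_{i+1}=(m+\lambda_{i+1})/\sqrt d$, it follows that
\[
\Big\|\frac{\dd\pi_{\lambda_i}}{\dd\pi_{\lambda_{i+1}}}\Big\|^2_{L^2(\pi_{\lambda_{i+1}})}=\frac{Z(2\lambda_i-\lambda_{i+1})\,Z(\lambda_{i+1})}{Z(\lambda_i)^2}\le e .
\]

We maintain two points $X$ and $X'$, drawn initially and independently from the Gaussian above. At stage $i$, run Algorithm~\ref{alg} for $\pi_{\lambda_{i+1}}$ from $X$, with centring value $X'$. Then run it from $X'$, with the new $X$ as centring value.

Consider one run, and suppose that its two inputs are independent, the starting point has law $\pi_{\lambda_i}$, and the centring value has law $\pi_{\lambda_i}$ or $\pi_{\lambda_{i+1}}$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, Assumption~\ref{ass}(b) fails with probability at most $(Ne^{3-\ell})^{1/2}$. Conditionally on any centring value for which it holds, Theorem~\ref{thm:main} applies with $M=\sqrt e$ and accuracy $\delta'=\delta/(6i_*)$. The joint law of the output and the centring value is then within
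\[
(Ne^{3-\ell})^{1/2}+\sqrt e\,e^{-n/26}+\delta'
\]
of the product of $\pi_{\lambda_{i+1}}$ and the law of the centring value. Logarithmic choices of $n$ and $\ell$ satisfy \eqref{eq:ell} and make this at most $3\delta'$.

Markov kernels contract total variation, so the errors of the $2i_*$ runs and of the initialisation add up to at most $2\delta$. Each run costs $N$ gradients for the control variates, and an expected $\tO(K^{3/2}\sqrt{kd\kappa})$ further gradients. Replacing $\delta$ by $\delta/2$ completes the proof. \qed

\section{Proofs of Propositions \ref{prop:langevin} and \ref{prop:batch}}\label{app:lower}

\paragraph{Proposition \ref{prop:langevin}.}
Start the chain from its invariant law, and write
\[
x_{t+1}=\{(1+\beta)I-\eta H\}x_t-\beta x_{t-1}+\zeta_t,\qquad\zeta_t=\xi_t-\eta\{g_t(x_t)-Hx_t\}.
\]
Given the past, $\zeta_t$ has mean zero. Since $p_j=|a_j|^2/\tr H$,
\[
\sum_j\frac{|G_j(x)|^2}{p_j}=(\tr H)\,x^\top Hx,\qquad\text{while}\qquad|Hx|^2\le\|H\|\,x^\top Hx.
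\]
Hence
\begin{equation}\label{eq:noise}
\EE|\zeta_t|^2\ge\frac{\eta^2}{b}\,(\tr H-\|H\|)\;\EE[x_t^\top Hx_t].
\end{equation}

Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda$, and put $\alpha=1+\beta-\eta\lambda$. Write $r_0=\EE(u\cdot x_t)^2$ and $r_1=\EE[(u\cdot x_t)(u\cdot x_{t-1})]$. Stationarity gives
\[
r_1=\alpha r_0-\beta r_1,\qquad r_0=(\alpha^2+\beta^2)r_0-2\alpha\beta r_1+\EE(u\cdot\zeta_t)^2 .
\]
Eliminating $r_1$,
\[
\EE(u\cdot\zeta_t)^2=(1-\beta)\,\eta\lambda\Big(2-\frac{\eta\lambda}{1+\beta}\Big)r_0\le2(1-\beta)\,\eta\lambda\,r_0 .
\]
Sum this over an eigenbasis and compare with \eqref{eq:noise}. As $\varsigma>0$, we have $\EE[x_t^\top Hx_t]>0$, and so
\begin{equation}\label{eq:step}
\frac{\eta}{1-\beta}\le\frac{2b}{\tr H-\|H\|}.
\end{equation}

Now take $\lambda=m$. The transition operator maps the span of $u\cdot x_t$ and $u\cdot x_{t-1}$ to itself. Its eigenvalues there are the roots $\varrho,\varrho'$ of $z^2-(1+\beta-\eta m)z+\beta$, labelled so that $|\varrho'|\le|\varrho|$. Then $|\varrho'|\le\sqrt\beta$ and $(1-\varrho)(1-\varrho')=\eta m$. Therefore
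\[
1-|\varrho|\le|1-\varrho|\le\frac{\eta m}{1-\sqrt\beta}\le\frac{2\eta m}{1-\beta},
\]
and \eqref{eq:step} completes the proof. \qed

\paragraph{Proposition \ref{prop:batch}.}
Let $u$ be a unit eigenvector of $H$ with eigenvalue $m$, so that $\Var(u\cdot X_0)=1/m$. Since $\dot X_t=V_t$ and $V_t\sim\cN(0,I)$, we have $\EE\{u\cdot(X_t-X_0)\}^2\le t^2$. The autocorrelation of $u\cdot X_t$ at lag $t$ is therefore at least $1-mt^2/2$, which proves the first claim.

Fix $x$. Let $Y_i=G_{J_i}(x)/p_{J_i}$ and $S=\sum_{i=1}^bY_i$. Let primes denote independent copies, and let $\iota_i$ be independent random signs. For fixed vectors $w_i$, we have $\EE|\sum_i\iota_iw_i|^4\le3(\sum_i|w_i|^2)^2$. H\"older's inequality then gives $\EE|\sum_i\iota_iw_i|\ge(\sum_i|w_i|^2/3)^{1/2}$. Thus
\begin{align*}
2\,\EE|S|\ge\EE|S-S'|&=\EE\Big|\sum_i\iota_i(Y_i-Y_i')\Big|\\
&\ge\sqrt{b/3}\;\EE|Y_1-Y_1'|\ge\sqrt{b/3}\,\big(\EE|Y_1|-|\EE Y_1|\big).
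\end{align*}
Also $\sqrt b\,|\EE Y_1|\le|\EE S|\le\EE|S|$. Since $2\sqrt3+1<5$, we obtain
\[
\EE|S|\ge\frac{\sqrt b}5\,\EE|Y_1|=\frac{\sqrt b}5\sum_j|G_j(x)|.
\]

Now average over $(x,v)\sim\mu$, and let $\xi$ be standard normal. We have $\EE_\pi|G_j|=\sigma_j|a_j|\,\EE|\xi|$. The expected number of evaluations per unit time is at least
\[
b\,\EE(v\cdot S/b)_+=\EE\xi_+\,\EE|S|\ge\frac{\sqrt b}5\,\EE\xi_+\,\EE|\xi|\sum_j\sigma_j|a_j| .
\]
Finally $\EE\xi_+\,\EE|\xi|>5/16$, and multiplying by $m^{-1/2}$ gives the second claim. \qed

\end{document}
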